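# Quasi-Polynomial Approximation Schemes for Edge Weight Reduction in Planar, Directed, Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a planar, directed, acyclic graph in which every edge offers a finite list of weights, each at a certain cost. Choosing weights so that the longest path is short and the total cost is small is the discrete time-cost tradeoff problem, of which 0/1 edge reduction is a special case. We give quasi-polynomial time approximation schemes for it. Fix $\delta>0$. If $G$ has a bounded number of sources or a bounded number of sinks, we stay within a given budget and obtain a longest path within a factor $1+\delta$ of the optimum. For an arbitrary planar dag we obtain the same length with $1+\delta$ times the budget, and we approximate any non-negative combination of length and cost within $1+\delta$. For arbitrary planar dags the extra budget is necessary, unless NP has quasi-polynomial time algorithms.

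**Keywords:** Approximation schemes; directed, acyclic graphs; longest paths; planar separators; time-cost tradeoff.

## 1 Introduction

The longest path of a directed, acyclic graph (dag) gives the duration of a project, the delay of a circuit, or the width of a compacted layout. When edges can be shortened at a price, one has to decide where to spend. Hambrusch and Tu [11] studied the case in which an edge is either left alone or reduced by a fixed factor. They gave polynomial time algorithms for series-parallel graphs and in-trees and proved NP-hardness for general dags. Both tractable classes are planar. In this paper we show that in every planar dag one can come arbitrarily close to the optimal length and cost in quasi-polynomial time.

Let $G$ be a dag in which every edge has a non-empty list of *options*. An option consists of a weight and a cost, both non-negative rationals. A *reduction* $R$ selects one option for every edge. Its *length* $L(G_R)$ is the length of the resulting longest path, and its *cost* $M(G_R)$ is the sum of the selected costs. In a *0/1 reduction* an edge of weight $d$ has the options $(d,0)$ and $(\epsilon d,1)$, for a given $0\le\epsilon<1$. Let $n$ be the number of vertices plus the total number of options. Time bounds omit a factor polynomial in the length of the input numbers. Three problems are posed in [11]:

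- *$(G,L)$-problem.* Find a cheapest reduction of length at most $L$. We write $M^*(L)$ for its cost.
- *$(G,M)$-problem.* Find a shortest reduction of cost at most $M$.
- *Tradeoff problem.* Given $\gamma\ge0$, minimize $L(G_R)+\gamma M(G_R)$.

With general options these are the versions of the discrete time-cost tradeoff problem. It is strongly NP-hard [5] and APX-hard [6]. Svensson [15] showed that it is unique-games hard to approximate the $(G,L)$-problem within any constant; see [4] for dags of bounded depth and [10] for other special orders. Skutella [14] approximates the $(G,M)$-problem within $O(\log l)$, where $l$ is the ratio of the largest weight to the smallest non-zero weight. For $0<\alpha<1$ he also obtains length $L/\alpha$ at cost $M^*(L)/(1-\alpha)$. We know of no better published guarantees for planar dags.

We prove the following for planar dags with arbitrary options and $0<\delta\le1$.

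- If $G$ has at most $p$ sources, or at most $p$ sinks, the $(G,M)$-problem can be approximated within $1+\delta$ in $2^{O(p\delta^{-1}\log^7n)}$ time. The budget is not exceeded.
- For every planar $G$, a reduction of length at most $(1+\delta)L$ and cost at most $(1+\delta)M^*(L)$ can be found in $2^{O(\delta^{-2}\log^7n)}$ time. In the same time the tradeoff problem can be approximated within $1+\delta$.
- Without a bound on sources or sinks, it is NP-hard to approximate the planar 0/1 $(G,M)$-problem within any factor below $(3+\epsilon)/(2+2\epsilon)$.

We do not approximate the $(G,L)$-problem with the length bound kept exactly, and we leave open whether our schemes can be made polynomial.

A planar dag can be separated along directed paths [17], and it is tempting to guess rounded times on them. This fails because a critical path can cross a separator very often and collect an error at every crossing. We separate along other curves and insert idle time on them to absorb the errors. The idle time changes the schedule, and hence the choice of curves. A fixed point argument resolves this circularity.

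We borrow several tools: Thorup's layers [17], Baker's shifting [2], two-dimensional representations of planar st-graphs [12, 16], and a variant of the Lipton–Tarjan separator lemma [13]. Step functions with few steps, and recursive guessing of separators, are familiar from the schemes of [3] and [1], respectively.

Section 2 contains the fixed point argument for a grid. Section 3 decomposes a planar dag into pieces that can be drawn on grids. Section 4 gives the algorithm for dags with few layers. In Section 5 we derive the approximation schemes and the hardness results.

## 2 Potentials on a grid

A *cell* is a pair of integers. A *step* $(c,c')$ leads from a cell $c$, its *tail*, to the right or upper neighbor $c'$. A *staircase* is a path of steps. A function on cells is *monotone* if no step decreases it.

Consider a square of $N\times N$ cells, where $N=2^\kappa$ and $\kappa\ge1$. A rectangle is *dyadic* if it arises from the square by repeatedly halving the width or the height. The steps from its left half to its right half form its *vertical midline*. The steps from its lower half to its upper half form its *horizontal midline*. A *dissection* splits the square along a midline and continues in both halves until single cells remain.

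A *segment* is a midline, or the set of steps leaving the square through its top side, or through its right side. The tails of a segment $\sigma$ lie in one row or one column. For monotone $t$, let $\mathrm{var}_t(\sigma)$ be the difference between the values of $t$ at the last and the first tail. A dyadic rectangle $Q$ is *thick* if its width and height are at least 2. In this case let $m_t(Q)$ be the smaller of the variations of its two midlines.

**Lemma 2.1** *Let $t$ be monotone on the square, with values in an interval of length $\Delta$. For every staircase, the sum of $m_t(Q)$ over the thick rectangles it meets is at most $2\kappa^2\Delta$.*

**Proof:** There are $\kappa^2$ shapes of thick rectangles, and the rectangles of one shape tile the square. Fix a shape and consider the rectangles that the staircase meets. Those it leaves to the right, together with the last one, lie in increasing columns and non-decreasing rows of the tiling. Hence the tails of their horizontal midlines lie, one midline after the other, on a single staircase. The variations of these midlines sum to at most $\Delta$. The same holds for the vertical midlines of the rectangles it leaves upwards. □

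The next lemma provides the idle time $g$. Note that the variation is measured after $g$ has been added.

**Lemma 2.2** *Let $t$ and $\Delta$ be as above, $0<\mu\le1$, and $K\ge8\kappa^2/\mu$. There exist a dissection and a monotone function $g$ with values in $[0,\mu\Delta]$ such that every step $(c,c')$ of every midline $\sigma$ of the dissection satisfies*

$$g(c')-g(c)\ \ge\ \mathrm{var}_{t+g}(\sigma)/K. \tag{1}$$

**Proof:** The monotone functions with values in $[0,\mu\Delta]$ form a compact convex set. Let $g$ be one of them. For every thick rectangle $Q$, add $m_{t+g}(Q)/K$ to the weight of each step in either midline of $Q$. Let $\Phi(g)(c)$ be the largest weight of a staircase from the lower left cell to $c$.

The function $\Phi(g)$ is monotone and depends continuously on $g$. A staircase uses at most one step of any midline, and $t+g$ has range at most $2\Delta$. By Lemma 2.1, the values of $\Phi(g)$ are at most $8\kappa^2\Delta/K\le\mu\Delta$. Brouwer's theorem thus gives a $g$ with $\Phi(g)=g$. Along every step this $g$ increases by at least the weight of the step.

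Split each thick rectangle along the midline of smaller variation with respect to $t+g$. Then (1) holds for this midline. In a rectangle that is not thick, the midline is a single step and has variation 0. □

Only the existence of $g$ is used. The algorithm never computes it.

## 3 Decomposing planar dags

Subdivide every edge of $G$ by a node carrying its options, and give the vertices of $G$ the single option $(0,0)$. We call the result $H$ and speak of its *nodes* and *arcs*. The length of a path is now the sum of the weights of its nodes. The graph $H$ is simple and has no *transitive* arc, i.e., no arc whose ends are joined by another directed path. Components can be handled separately, so we assume that $H$ is connected. We fix a plane embedding.

### 3.1 Layers and pieces

A simple plane dag is *$k$-layered* if its nodes are partitioned into layers $\Lambda_0=\{\rho\},\Lambda_1,\dots,\Lambda_k$, which are alternately *inward* and *outward*, so that the following hold.

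(i) An arc between different layers joins consecutive layers and leads from the inward one to the outward one.

(ii) For $i\ge1$, every node of an outward layer $\Lambda_i$ can be reached from an earlier layer by a directed path whose other nodes lie in $\Lambda_i$. The same holds for inward layers with the arcs reversed.

(iii) The root $\rho$ has the single option $(0,0)$, and the graph without $\rho$ has no transitive arc.

By (i), a directed path lies within two consecutive layers. By (ii), $\Lambda_0\cup\dots\cup\Lambda_i$ is connected for every $i$.

**Lemma 3.1** *After adding a root, $H$ is $k$-layered for some $k$. If $G$ has at most $p$ sources, we can achieve $k\le2p-1$.*

**Proof:** We use the construction of [17]. Add $\rho$ and an arc from $\rho$ to a source, and declare $\Lambda_0$ inward. For odd $i$, let $\Lambda_i$ consist of the new nodes reachable from earlier layers. For even $i$, let it consist of the new nodes that can reach an earlier layer. Then $\Lambda_0\cup\dots\cup\Lambda_i$ is closed under successors for odd $i$ and under predecessors for even $i$. This gives (i) and (ii). It also shows that each of $\Lambda_2,\Lambda_4,\dots$ contains a source of $G$, as does $\Lambda_1$. □

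Given a non-empty node set $W$, we call a connected subgraph *heavy* if it contains more than half of $W$. Any two heavy subgraphs share a node. We need a separator lemma in which the paths to the root are replaced by arbitrary curves.

**Lemma 3.2** *In a simple plane graph, let every node $v$ be joined to a fixed node by a polygonal curve $\gamma_v$, which may cross the graph. For every $W$ there are three nodes, not necessarily distinct, such that every heavy subgraph meets one of their curves.*

**Proof:** We may assume that there are at least three nodes. Add edges to obtain a triangulation. Suppose that for every face $uvw$ some heavy subgraph avoids $\gamma_u$, $\gamma_v$ and $\gamma_w$.

For an edge $uv$, consider the closed curve formed by $\gamma_u$, $uv$ and $\gamma_v$. A heavy subgraph avoiding $\gamma_u$ and $\gamma_v$ avoids this closed curve. The winding number modulo 2 is therefore constant on the subgraph. Since heavy subgraphs intersect, this value $\pi(uv)$ does not depend on the subgraph.

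For a face $uvw$, the three closed curves add up, modulo 2, to the boundary of the face. Hence $\pi(uv)+\pi(vw)+\pi(wu)$ is 0 for a bounded face and 1 for the outer face. Summing over all faces counts every edge twice and gives $0=1$. □

We next partition the layers into *pieces*. The root is a piece by itself.

**Lemma 3.3** *In polynomial time, each layer $\Lambda_i$ with $i\ge1$ can be partitioned into pieces, in $r=O(\log n)$ rounds, so that the following hold.*

*(a) For a piece $D$ of an outward layer, $H[D]$ has a single sink. The union $\Sigma_D$ of the earlier layers and of the pieces of $\Lambda_i$ from earlier rounds is connected, and it has an arc to every source of $H[D]$. The same holds for inward layers with the arcs reversed.*

*(b) The pieces have integer ranks in $[0,2r]$, and every arc between different pieces leads to a higher rank.*

**Proof:** Consider an outward layer. In one round we choose some remaining nodes $z$, from different components of the remaining part of the layer. For each $z$ we remove, as a piece, all remaining nodes with a directed path to $z$ in this part. No arc then leads from a remaining node to a removed node of the layer.

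Let $\Sigma$ consist of the earlier layers and the removed nodes. By (ii), every remaining node can be reached from $\Sigma$ through remaining nodes. If the node is in the next piece, all remaining nodes on such a path are in that piece. This proves (a).

We group the rounds into phases of three. At the start of a phase, consider a component $C$ of the remaining part. Contract $\Sigma$ in $H[\Sigma\cup C]$, and apply Lemma 3.2 with $W=C$ and with directed paths from $\Sigma$ as curves. Use the three resulting nodes as $z$ in the three rounds, skipping a node that has already been removed. This removes the three paths, so the components of what remains of $C$ have at most $|C|/2$ nodes. Hence $O(\log n)$ rounds suffice.

An arc between two pieces of an outward layer leads to a later round. In an inward layer it leads to an earlier round. Give a piece of round $j$ the rank $r+j$ if its layer is outward and $r-j$ if it is inward, with $j=0$ for the root. Now (b) follows from (i). □

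### 3.2 Drawing a piece on a grid

Let $D\ne\{\rho\}$ be a piece of an outward layer. An inward piece is treated in the same way after reversing all arcs.

Contract $\Sigma_D$ to a node $s$. Keep $H[D]$ and one arc from $s$ to each of its sources. Attach a new sink $z^+$ to the sink of $H[D]$. The resulting plane dag $D^+$ has one source and one sink, but they need not share a face.

We therefore unroll $D^+$. Cut the sphere open along a directed path from $s$ to $z^+$. Glue copies of the result, indexed by the integers, side by side, with $s$ and $z^+$ shared by all copies. Call this graph $\tilde D$. Every node of $D$ and every face of $D^+$ has one *lift* per copy. The *shift* maps each copy to the next one on its right. By nodes of $\tilde D$ we mean the lifts of nodes of $D$.

Any finite run of consecutive copies is a *planar st-graph*, i.e., a plane dag with one source and one sink, both on the outer face. We use the following standard facts about such graphs [12, 16; 7, Chapter 4].

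- The entering arcs of a node are consecutive. Hence the node has a *left face* and a *right face*, which separate its entering arcs from its leaving arcs.
- Direct each dual arc from left to right, and split the outer face in two. The dual is then a dag with one source and one sink.
- Write $a\prec b$ if there is a directed path from $a$ to $b$. Say that $a$ is *left of* $b$ if the dual has a path, possibly empty, from the right face of $a$ to the left face of $b$. Both relations are transitive. For distinct nodes, exactly one of $a\prec b$, $b\prec a$, $a$ left of $b$, and $b$ left of $a$ holds.

The last fact carries over to $\tilde D$, since every primal or dual path lies in finitely many copies. From now on, $N=2^\kappa$ is the least power of two exceeding $n$.

**Lemma 3.4** *The nodes of $\tilde D$ can be placed on cells $(x,y)$, at most one in each row and column, so that*

- *$a\prec b$ if and only if $x(a)<x(b)$ and $y(a)<y(b)$;*
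- *$a$ is left of $b$ if and only if $x(a)<x(b)$ and $y(a)>y(b)$;*
- *the shift is the translation by $(N,-N)$.*

**Proof:** The union of $\prec$ with "left of" is a linear order, and so is its union with "right of". A directed path of $\tilde D$ projects to a directed path of $D^+$ and thus spans $O(n)$ copies. Dual arcs cross the gluing paths only from left to right. Hence, of two nodes that are far enough apart, the one in the earlier copy is left of the other.

It follows that both orders are isomorphic to the integers. The shift preserves them and has $|D|$ orbits. So it moves every node up $|D|$ places in the first order and down $|D|$ places in the second. Use the two orders as coordinates, and insert $N-|D|$ empty columns and rows per period. □

The *route* of an arc of $\tilde D$ is the staircase from its tail to its head that goes first right and then up. Tile the grid with the squares $[iN,(i+1)N)\times[jN,(j+1)N)$, and call $i+j$ the *level* of such a square. The squares of one level are shifts of each other, so every node of $D$ has a level. We renumber the levels so that the lowest level of a node is 0, and we fix one square of each level.

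A *left set* is a non-empty proper subset of the nodes of $\tilde D$ that contains, with each node, all nodes left of it.

**Lemma 3.5** *For every left set $A$ there is a directed path $P(A)$ from $s$ to $z^+$ such that the nodes strictly to the left of $P(A)$ are exactly those that are left of some node of $A$. These nodes belong to $A$, and the nodes strictly to the right of $P(A)$ do not.*

**Proof:** The set $A$ contains all nodes far enough to the left and none far enough to the right, so we can work in a long finite run of copies. Let $F$ be the set of faces with a dual path to the left face of a node of $A$. It contains the source of the dual but not its sink, and no dual arc enters it. Thus $F$ and its complement are both connected in the dual. The arcs between them form a directed path $P(A)$ from $s$ to $z^+$ with $F$ on its left.

A node is strictly to the left of this path exactly when its right face is in $F$, i.e., when it is left of a node of $A$. A node of $A$ has its left face in $F$ and is therefore not strictly to the right. □

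**Lemma 3.6** *Two nodes on a common face of $\tilde D$ differ by at most $2N$ in each coordinate. A node on a face incident to $s$ has level at most 6. The nodes occupy a range of $O(n)$ levels.*

**Proof:** Suppose $x(w)>x(u)+2N$, and let $A=\{a: x(a)\le x(u)+N\}$. Node $u$ is left of its shift, which is in $A$. So $u$ is strictly to the left of $P(A)$. The inverse shift of $w$ is not in $A$, so its right face is not in $F$. It is left of $w$, and hence $w$ is strictly to the right of $P(A)$. Thus $u$ and $w$ share no face. The argument for $y$ is symmetric. Since $H[D]$ is connected, the bound on the range of levels follows.

A face incident to $s$ contains a node $e$ that is minimal under $\prec$. For every node $a$ we have $x(e)+y(e)<x(a)+y(a)+N$. Otherwise the shift of $a$ with first coordinate in $(x(e)-N,\,x(e)]$ would precede $e$. Hence a node $w$ on this face satisfies $x(w)+y(w)<x(a)+y(a)+5N$. Taking $a$ of level 0 shows that $w$ has level at most 6. □

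## 4 Reduction for planar dags with few layers

**Theorem 4.1** *Let $H$ be a $k$-layered plane dag with at most $n$ options outside its root, let $0<\delta\le1$, and assume that $M^*(L)$ is finite. A reduction of length at most $(1+\delta)L$ and cost at most $M^*(L)$ can be found in $2^{O(k\delta^{-1}\log^7n)}$ time.*

We describe the algorithm in Section 4.1 and prove its correctness in Section 4.2.

### 4.1 The algorithm

The case $L=0$ is trivial. If $\delta<1/n$, we try all of the at most $2^n$ reductions. Otherwise we may assume that $1/\delta$ is an integer. Round all weights down to multiples of $\delta L/n$ and take this as the unit. Now the weights are integers and $L=n/\delta\le n^2$. We look for a reduction of length at most $L^+=(1+\delta)L$. Undoing the rounding adds at most $\delta L$, which we compensate by halving $\delta$ at the outset. Set

$$\lambda=\frac{\delta L}{4r+1},\qquad \mu=\frac{\lambda}{4L},\qquad K=\left\lceil\frac{8\kappa^2}{\mu}\right\rceil=O(\delta^{-1}\log^3n).$$

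Each piece other than the root gets a small family of *special* left sets. Two of them are $A^x=\{a:x(a)<0\}$ and $A^y=\{a:y(a)\ge0\}$. For the others, take a node $v$, lifted to the fixed square of its level, and a sequence of splits along midlines leading from this square to the cell of $v$. Start with all cells to the left of the square and all cells above it in the same columns. Whenever a split puts $v$ into the right or the lower half, add the other half. Finally add the cell of $v$.

The resulting set of cells is closed under moving left and moving up. Its nodes thus form a left set, which we denote by $A_v$. A sequence has $2\kappa$ splits, so there are only polynomially many special left sets.

A *stamp* assigns an integer time in $[0,L^+]$ to an arc. It requires the tail to finish by this time and the head to start no earlier. We use three kinds of *stamp sets*.

1. *Node sets.* Stamp all arcs entering a node with one time, and all arcs leaving it with one time.
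2. *Segment sets.* Take a piece and a segment $\sigma$ of one of its fixed squares. Assign times to the steps of $\sigma$, monotonically along $\sigma$ and using at most $K+1$ values. Whenever the route of a lift of an arc uses a step of $\sigma$, stamp the arc with the time of that step.
3. *Path sets.* Take a piece $D$ and a special left set $A$, and project $P(A)$ to a directed path in $D$. Choose two assignments of times to the nodes of this path, each monotone and using at most $K+1$ values. Use the first to stamp the arcs that leave $D$ at these nodes, and the second to stamp the arcs that enter $D$ there.

An arc may receive several stamps. There are $n^{O(K)}$ stamp sets, and they can be enumerated in $n^{O(K)}$ time. Let $q=O(k\log^2n)$ be the bound given by Lemma 4.4 below.

The algorithm is recursive. A call receives a node set $W$ and a time window for each node of $W$. Initially $W$ contains all nodes and all windows are $[0,L^+]$.

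If $W$ is a single node, return the cheapest option whose weight fits into its window, or fail if there is none. Otherwise, try every union of at most $q$ stamp sets such that deleting the stamped arcs from $H[W]$ leaves components of at most $|W|/2$ nodes. Shrink the windows according to the stamps on $H[W]$, and solve the components recursively. Return the cheapest combined solution found, or fail if there is none.

Each call tries $n^{O(Kq)}$ unions, and the depth of the recursion is $O(\log n)$. This gives the time bound of Theorem 4.1.

### 4.2 Correctness of the algorithm

Every arc is stamped no later than in the call that separates its ends. From then on, the window of its tail ends no later than the window of its head begins. Hence every reduction returned has length at most $L^+$. It remains to bound the cost.

Let $R^*$ be a cheapest reduction of length at most $L$, and let $d(v)$ be its weights. A *schedule* $f$ gives every node an interval $[f(v)-d(v),f(v)]\subseteq[0,L^+]$ such that $f(u)\le f(w)-d(w)$ for every arc $(u,w)$. It *respects* a stamp $\tau$ on this arc if $f(u)\le\tau\le f(w)-d(w)$.

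**Lemma 4.2** *There exist a schedule $f$ and a dissection of every fixed square such that $f$ respects a stamp set for each node, for each special left set, for the top and right side of each fixed square, and for each midline of these dissections.*

**Proof:** We construct real times and round all of them down at the end. Since the weights are integers, this preserves all inequalities. Let $f_0(v)\le L$ be the earliest finishing time of $v$ under $R^*$.

Consider an outward piece. For a cell $c$, let $t(c)$ be the largest value of $f_0$ among the nodes weakly to the left of and weakly below $c$, or 0 if there is none. Then $t$ is monotone and invariant under the shift. By Lemma 3.4, $t=f_0(w)$ at the cell of a node $w$, and $t\le f_0(w)-d(w)$ at its left and lower neighbors.

Let $\Delta_j$ be the range of $t$ on a square of level $j$. Every such square lies entirely to the left of and below a square of level $j+2$. Therefore $\sum_j\Delta_j\le2L$. Apply Lemma 2.2 to the fixed square of level $j$, obtaining a dissection and a function $g_j$. On all squares of level $j$ define, by shifting,

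$$g=g_j+2\mu\sum_{0\le i<j}\Delta_i.$$

The function $g$ is monotone and has values in $[0,4\mu L]=[0,\lambda]$. A step from level $j$ to level $j+1$ increases it by at least $\mu\Delta_j\ge2\Delta_j/K$. So (1) holds for the top and right sides as well as for the midlines of the dissection.

Let $\sigma$ be one of these segments. Divide the range of $t+g$ on its tails into $K$ equal parts. For a step $(c,c')$ of $\sigma$, let $\theta$ be $t(c)+g(c)$ rounded up to the next division point. These times are monotone along $\sigma$ and take at most $K+1$ values. By (1), $\theta\le t(c)+g(c')$. If the route of an arc $(u,w)$ uses this step, then

$$f_0(u)+g(u)\ \le\ t(c)+g(c)\ \le\ \theta\ \le\ t(c)+g(c')\ \le\ f_0(w)-d(w)+g(w). \tag{2}$$

For an inward piece, carry out the same construction with arcs and time reversed. Then replace $g$ by $\lambda-g$ and $\theta$ by $L+\lambda-\theta$. This again gives $f_0(u)+g(u)\le\theta\le f_0(w)-d(w)+g(w)$. Put $g(\rho)=0$, and for a node $v$ in piece $D$ define

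$$f(v)=f_0(v)+g(v)+2\lambda\cdot\mathrm{rank}(D).$$

We have $f(v)\le L+(4r+1)\lambda=L^+$. Arcs inside a piece are satisfied because $g$ does not decrease along them. By Lemma 3.3(b), an arc $(u,w)$ between different pieces satisfies $f(u)+\lambda\le f(w)-d(w)$. Thus $f$ is a schedule.

By (2), $f$ respects the segment sets with times $\theta+2\lambda\cdot\mathrm{rank}(D)$. For a path set, round the finishing times on the path up, and the starting times down, to multiples of $\lambda$. The gap of $\lambda$ shows that $f$ respects these stamps. They are monotone along the path and take at most $2L/\lambda+1\le K+1$ values. For a node set, use the starting and finishing time of the node. □

We call the stamp sets of Lemma 4.2 *good*. For a family $X$ of stamp sets, $H-X$ denotes $H$ without the arcs stamped by $X$. For a piece $D$ and a level $j$, let $Y_j$ consist of four good sets: those of the top and right side of the fixed square of level $j$, and the path sets of $A^x$ and $A^y$.

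**Lemma 4.3** *For $j\ge6$, no undirected path in $H-Y_j$ joins a node of $D$ of level at most $j$ to a node of $D$ of level greater than $j$.*

**Proof:** Such a path contains nodes $u$ and $w$ of $D$, with $\mathrm{level}(u)\le j<\mathrm{level}(w)$, between which it has no other node of $D$. If the subpath between them is a single arc, the route of some lift of this arc leaves the fixed square of level $j$. The arc is then stamped, a contradiction.

So the subpath starts and ends with arcs between $D$ and other pieces. These arcs are not stamped. Hence neither $u$ nor $w$ lies on the projection of $P(A^x)$ or of $P(A^y)$.

If the subpath meets $\Sigma_D$, then $w$ shares a face of $D^+$ with $s$. By Lemma 3.6 its level is at most 6, a contradiction.

Otherwise the subpath lies in one face of $D^+$, and $u$ and $w$ have lifts on a common face of $\tilde D$. The shifts of $P(A^x)$ are the paths $P(\{a:x(a)<iN\})$. The common face lies on one side of each of them, and the two lifts lie on none of them. By Lemma 3.5, the lifts have the same value of $\lfloor x/N\rfloor$. In the same way they have the same value of $\lfloor y/N\rfloor$. So $u$ and $w$ have the same level, again a contradiction. □

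**Lemma 4.4** *For every node set $W$ with $|W|\ge2$, there is a family $X$ of at most $q=O(k\log^2n)$ good stamp sets such that $H-X$ has no heavy component.*

**Proof:** Suppose that deleting any $q$ good sets leaves a heavy component. This component is unique, and it can only shrink when more arcs are deleted. We describe outward pieces; inward pieces are symmetric.

*Confining the heavy component to few levels.* For a piece $D$, let $j\ge6$ be smallest such that the heavy component of $H-Y_j$ contains no node of $D$ above level $j$. If $j=6$, put $Y_D=Y_6$ and $I_D=\{0,\dots,6\}$.

If $j>6$, the heavy component of $H-Y_{j-1}$ contains a node of $D$ of level at least $j$. By Lemma 4.3 it contains none of lower level. In this case put $Y_D=Y_{j-1}\cup Y_j$ and $I_D=\{j\}$. In both cases, all nodes of $D$ in the heavy component of $H-Y_D$ have their levels in $I_D$.

*Curves to the root.* Let $v$ be a node of a piece $D\ne\{\rho\}$. Let $A_v$ be the special left set given by the dissection of Lemma 4.2. It contains $v$, and $v$ is left of none of its nodes. By Lemma 3.5, $v$ lies on $P(A_v)$. Let $P$ be the projection to $H$ of the part of $P(A_v)$ that leads from its first node $e$ after $s$ to $v$.

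The curve $\gamma_v$ starts in $v$, runs closely alongside $P$, and enters $e$. It passes an inner node of $P$ on the right side of $P$ if the lift of that node on $P(A_v)$ is in $A_v$, and on the left side otherwise. To change sides it crosses an arc of $P$. From $e$ it follows an arc back to a node $v'\in\Sigma_D$. We call this a *section*. The curve then continues as $\gamma_{v'}$ until it reaches $\rho$. Since $v'$ belongs to an earlier round or an earlier layer, there are at most $kr$ sections.

Consider an arc crossed while passing an inner node of $P$. Either its other end is outside $D$, or it lifts to an arc that leaves $P(A_v)$ on the side where the curve passes. In the second case the other end is not on $P(A_v)$, because $H[D]$ has no transitive arc. By Lemma 3.5, exactly one end of the lifted arc is in $A_v$. The same is true of an arc of $P$ at which the curve changes sides.

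The route of such an arc has a step between the cells defining $A_v$ and the other cells. This step belongs to one of the $2\kappa$ midlines on the way to $v$, or it leaves a square. Therefore a section meets $H$ only in

(a) the nodes $v$, $e$, $v'$ and the arc $(v',e)$;

(b) arcs between $P$ and other pieces;

(c) arcs of $H[D]$ having a lift whose route uses one of the $2\kappa$ midlines;

(d) arcs of $H[D]$ whose ends have different levels.

*The separator.* Apply Lemma 3.2 to these curves and obtain three nodes. For each of the at most $3kr$ sections of their curves, put the following good sets into $X$:

- the node sets of $v$, $e$ and $v'$;
- the path set of $A_v$;
- the segment sets of the $2\kappa$ midlines;
- the sets in $Y_D$;
- the segment sets of the top and right sides for all levels in $I_D$.

Add the node set of $\rho$. These are at most $3kr(2\kappa+26)+1$ sets, and we take this number as $q$.

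Let $C$ be the heavy component of $H-X$. It has at least two nodes, so it contains no node whose node set is in $X$. It thus avoids (a), and it avoids (b) and (c) by construction. An arc of type (d) in $C$ would have both ends at levels in $I_D$. Its route would leave a square whose level is in $I_D$, and the arc would be stamped. Hence $C$ avoids all three curves, contradicting Lemma 3.2. □

We can now complete the proof of Theorem 4.1. We claim that if the window of every node of $W$ contains its interval under $f$, then the call returns a solution costing at most what $R^*$ spends on $W$. This is clear for a single node. For larger $W$, the algorithm tries the family $X$ of Lemma 4.4. Since $f$ respects $X$, the new windows still contain the intervals, and the claim follows by induction. Applied to the first call, it gives cost at most $M^*(L)$. □

## 5 Reduction for arbitrary planar dags

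We first derive the approximation schemes and then show which of their relaxations are forced.

**Theorem 5.1** *Let $G$ be a planar dag with arbitrary options and let $0<\delta\le1$. Assume in each case that the instance is feasible.*

*(a) If $G$ has at most $p$ sources or at most $p$ sinks, the $(G,M)$-problem can be approximated within $1+\delta$, without exceeding $M$, in $2^{O(p\delta^{-1}\log^7n)}$ time.*

*(b) Given $L$, a reduction of length at most $(1+\delta)L$ and cost at most $(1+\delta)M^*(L)$ can be found in $2^{O(\delta^{-2}\log^7n)}$ time.*

*(c) Within the time bound of (b), the tradeoff problem can be approximated within $1+\delta$. In the same time one can find a reduction of cost at most $(1+\delta)M$ whose length is at most $1+\delta$ times the optimum of the $(G,M)$-problem.*

**Proof:** The length of a reduction is 0 or lies in $[d,nd]$, where $d$ is the largest weight it selects. Hence we can list a number of candidates, polynomial in $n$ and $1/\delta$, that includes a value $L$ between the length $L^*$ of an optimal solution and $(1+\delta)L^*$.

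For (a), reverse all arcs if necessary, so that there are at most $p$ sources. By Lemma 3.1 each component has at most $2p-1$ layers. Apply Theorem 4.1 for every candidate $L$, and return the shortest reduction found whose cost is at most $M$. Its length is at most $(1+\delta)^2L^*$. Dividing $\delta$ by 3 gives (a).

For (b), let $k=\lceil1/\delta\rceil$ and fix an offset $j\in\{1,\dots,k\}$. For every $i\ge-1$, form a *block* from those layers $\Lambda_{ik+j},\dots,\Lambda_{(i+1)k+j}$ that exist and have positive index. Contract all earlier layers to a root, delete all later layers, and remove duplicate arcs. The result is a layered plane dag with at most $k+1$ layers besides its root. The root is a source or a sink of weight 0, so the restriction of an optimal reduction $R^*$ to the block has length at most $L$.

Apply Theorem 4.1 to every block. A node that belongs to two blocks receives the option of smaller weight. Every directed path lies within two consecutive layers, and thus within one block. So the length is at most $(1+\delta)L$. The cost is at most $M^*(L)$ plus what $R^*$ spends on the layers with index congruent to $j$ modulo $k$. For the best offset this is at most $(1+1/k)M^*(L)$.

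For (c), apply (b) to all candidates, return the best result, and again divide $\delta$ by 3. □

The next theorem shows that the restriction on sources or sinks in (a) cannot be dropped unless NP has quasi-polynomial time algorithms. It also shows that an exact or fully polynomial algorithm for the case of (a) would imply P = NP. The gadget in the first part is in the spirit of the reductions in [5, 6].

**Theorem 5.2** *Fix a rational $0\le\epsilon<1$ and consider the $(G,M)$-problem for 0/1 reductions.*

*(a) In planar dags it is NP-hard to approximate within any factor smaller than $(3+\epsilon)/(2+2\epsilon)$.*

*(b) In planar dags with one source and one sink it is strongly NP-hard.*

**Proof:** For (a) we reduce from planar vertex cover, which is NP-complete [9]. Replace every edge $uv$ by a path $u,a,b,v$. This raises the size of a minimum vertex cover by exactly the number of original edges. Give the original vertices color 1, the vertices $a$ color 2, and the vertices $b$ color 3.

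Replace each vertex by a directed edge, of weight 2 for color 2 and of weight 1 otherwise. Replace each edge of the subdivided graph by a *connector* from the head of the lower color to the tail of the higher color. A connector has weight $1+\epsilon$ if it joins colors 1 and 3, and weight 0 otherwise. Color 1 has only leaving connectors, color 3 has only entering ones, and color 2 has one of each. The dag is therefore planar. Apart from isolated vertices, its maximal paths have the forms $u,a,b$ and $v,b$.

If the vertices of a cover are reduced, each of these paths has length at most $2+2\epsilon$. Conversely, consider a reduction of length less than $3+\epsilon$. It must reduce one of $u$ and $a$, one of $a$ and $b$, and one of $v$, $b$ and their connector. Replacing each reduced connector by one of its ends gives a vertex cover whose size is at most the cost. Taking $M$ to be the desired size of the cover proves (a).

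For (b) we use the following problem, which is NP-hard on planar dags [8]. Given vertices $s$ and $z$ and integers $M$ and $\ell$, can $M$ edges be deleted so that every remaining path from $s$ to $z$ has at least $\ell$ edges?

Discard the vertices that lie on no path from $s$ to $z$. Number the others $0,\dots,\nu-1$ in topological order; we may assume $\ell\le\nu$. Let $B$ be the least integer with $(1-\epsilon)(B-1)\ge\nu$, and give edge $(i,j)$ the weight $B(j-i)-1$. A path from $s$ to $z$ with $h$ edges has length $B(\nu-1)-h$, and reducing one of its edges shortens it by at least $\nu$. Hence a reduction has length at most $B(\nu-1)-\ell$ exactly when it reduces an edge on every such path with fewer than $\ell$ edges. All weights are polynomially bounded. □
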